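# On the strict-feedback form of hyperbolic PDE-ODE systems with crossing velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehring recently mapped exactly controllable heterodirectional hyperbolic systems with strictly ordered velocities into strict-feedback form. This paper removes the ordering. It treats linear systems on an interval that are fully actuated at one boundary and coupled to an ODE at the other. The two velocity matrices are only required to be symmetric, uniformly positive definite and of bounded variation, and the in-domain couplings to be square integrable. Velocities of the same direction may therefore cross, coincide or jump. Every such system is shown to be feedback equivalent to a cascade of two transport systems and an ODE that contains no integral terms and no backward couplings. The cascade is fully actuated precisely when the plant is exactly controllable. For strictly ordered velocities, the remaining couplings can be made lower triangular. An example shows that a single crossing can rule out every triangular cascade with the same velocities.

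## I. Introduction

The recursive backstepping design for ordinary differential equations (ODEs) relies on the structure

$$\dot x_i=f_i(x_1,\dots,x_i)+x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}=u, \tag{1}$$

known as strict-feedback form [2]. Each part of the state is actuated through the next one. Volterra integral transformations have carried backstepping over to parabolic partial differential equations (PDEs) [3], to heterodirectional hyperbolic PDEs [4]–[7] and to PDE-ODE systems [8], [9].

Whether hyperbolic systems themselves have a structure like (1) was examined by Gehring [1]. She obtains a strict-feedback form by a Volterra and a Fredholm transformation, provided that the velocities are continuously differentiable and strictly ordered and the reflection matrix has full row rank. For PDE-ODE systems, [1] also assumes that there is no in-domain coupling. Related controller forms are derived in [10] for ordered transport equations without in-domain coupling and in [11] for a Timoshenko beam.

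The ordering is built into the method. The usual kernel equations prescribe the kernel on the diagonal as a coupling coefficient divided by a difference of two velocities. Velocities that agree everywhere can be grouped into blocks [12], but to the best of our knowledge no backstepping kernel is available for coupled components whose velocities cross. Similar restrictions appear in controllability theory [13]–[15].

This paper constructs a strict-feedback form without any condition on the relative size of the velocities (Theorem 1). Compared with [1]:

- The velocity matrices need not be ordered, continuous or diagonal. They are symmetric, uniformly positive definite and of bounded variation.
- In-domain coupling and an ODE are treated together, for a reflection matrix of any rank.
- The resulting form is a cascade without integral terms or backward couplings. For ordered velocities and a reflection matrix of full row rank, its PDE part is a special case of the form defined in [1].

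The idea is to leave the coupling among components of the same direction in place and to add an unknown correction to it. This makes the kernel equations quadratic. If the kernel is required to be symmetric on the diagonal, the correction is skew-symmetric. It then drops out of a first energy estimate and is controlled by a second one. Neither estimate involves a difference of velocities.

Several ingredients come from earlier work. Target systems with an unknown local coupling appear in [7] for ordered velocities, and reading off a coefficient from the trace of a kernel is classical in inverse scattering [16]. The ODE term in the Volterra transformation follows [8]. Solving the boundary condition for the incoming components, and moving the ODE through a transport subsystem, are ideas of [1].

*Structure:* Section II introduces the system and states the result. Section III transforms the PDE subsystem. Section IV relocates the ODE and discusses controllability. Section V contains the example.

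*Notation:* For matrices, $\langle X,Y\rangle=\operatorname{tr}(XY^T)$ and $|X|^2=\langle X,X\rangle$. The $L^2$ norm is $\|\cdot\|$. Kernels are defined on $\mathcal T=\{(z,\zeta):0\le\zeta\le z\le1\}$, and $\|K(z,\cdot)\|$ is taken over $(0,z)$. The Moore–Penrose inverse of $Q$ is $Q^\dagger$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem statement

Consider the system

$$
\begin{aligned}
\dot\xi(t)&=F\xi(t)+Bx^-(0,t)\\
\partial_tx(z,t)&=\begin{bmatrix}\Lambda^-(z)&0\\0&-\Lambda^+(z)\end{bmatrix}\partial_zx(z,t)+A(z)x(z,t)+E(z)\xi(t)\\
x^+(0,t)&=Qx^-(0,t)+C\xi(t)\\
x^-(1,t)&=Rx^+(1,t)+u(t)
\end{aligned}\tag{2}
$$

on $z\in[0,1]$. Here $x=\operatorname{col}(x^-,x^+)$ with $x^\pm(z,t)\in\mathbb R^{n_\pm}$, $\xi(t)\in\mathbb R^{n_0}$ and $u(t)\in\mathbb R^{n_-}$. The diagonal blocks of $A$ are $A^{--}$ and $A^{++}$. The case $n_0=0$ is allowed, so (2) contains both system classes of [1].

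**Assumption 1.** The matrices $\Lambda^\pm(z)$ are symmetric, uniformly positive definite and of bounded variation. The entries of $A$ and $E$ are in $L^2(0,1)$.

The velocities are called *ordered* if $\Lambda^\pm=\operatorname{diag}(\lambda_i^\pm)$ and the differences $\lambda_i^\pm-\lambda_{i+1}^\pm$ have a positive lower bound. This is not assumed unless stated. Write

$$M^\pm=(\Lambda^\pm)^{-1},\qquad M=\operatorname{diag}(M^-,M^+),\qquad \Pi=I-Q^\dagger Q,$$

so that $\Pi$ is the orthogonal projection onto $\ker Q$.

The state space is $X=L^2(0,1)^{n_-+n_+}\times\mathbb R^{n_0}$. A classical solution is continuously differentiable in $X$, with $x$ continuous in $H^1$. A solution is a limit of classical ones, where the states converge uniformly in $X$ and the inputs and boundary values converge in $L^2$.

Each initial state and each $u\in L^2$ determine exactly one solution. To see this, put $\alpha(z)=\int_0^z|MA|^2\,d\zeta$ and differentiate

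$$|\xi|^2+\int_0^1\big(\nu e^{\alpha-\theta z}\langle M^-x^-,x^-\rangle+e^{\theta z-\alpha}\langle M^+x^+,x^+\rangle\big)\,dz .$$

The terms with $\alpha'$ absorb the unbounded coupling. If first $\nu$ and then $\theta$ are chosen large, the boundary terms are dissipative up to $c(|\xi|^2+|u|^2)$. The resolvent equation is a linear two-point boundary value problem, for which uniqueness implies existence, so the Lumer–Phillips theorem applies. The same argument works if a bounded functional of the state is added to $u$, and for the subsystems of (3) below.

Two systems are *feedback equivalent* if a bounded invertible operator on $X$, together with an input change

$$\bar u(t)=u(t)+Rx^+(1,t)-\mathcal K(x(\cdot,t),\xi(t))$$

with $\mathcal K$ bounded and linear, maps the solutions of one bijectively onto those of the other. The aim is the following form.

**Definition 1 (strict-feedback cascade).** A strict-feedback cascade is a system

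$$
\begin{aligned}
\dot{\bar\xi}(t)&=F\bar\xi(t)+\bar B\bar x^+(1,t)+\bar B_0\Pi\bar x^-(0,t)\\
\partial_t\bar x^+(z,t)&=-\Lambda^+(z)\partial_z\bar x^+(z,t)+\bar A^+(z)\bar x^+(z,t)+G(z)\Pi\bar x^-(0,t)\\
\bar x^+(0,t)&=Q\bar x^-(0,t)\\
\partial_t\bar x^-(z,t)&=\Lambda^-(z)\partial_z\bar x^-(z,t)+\bar A^-(z)\bar x^-(z,t)\\
\bar x^-(1,t)&=\bar u(t)
\end{aligned}\tag{3}
$$

with $\bar A^\pm,G\in L^2$. It is *fully actuated* if $\operatorname{rk}Q=n_+$ and $(F,[\bar B,\bar B_0\Pi])$ is controllable.

The signal path in (3) is $\bar u\to\bar x^-\to\bar x^+\to\bar\xi$. If $Q$ is invertible, then $\Pi=0$ and (3) is a plain series connection.

**Theorem 1.** Let Assumption 1 hold, and let $F,B,C,Q,R$ be arbitrary.

(a) System (2) is feedback equivalent to a cascade (3) with $\bar A^-=A^{--}+\Lambda^-S^-$ and $\bar A^+=A^{++}+\Lambda^+S^+$, where $S^\pm\in L^2$ are skew-symmetric.

(b) If the velocities are ordered, (2) is also feedback equivalent to a cascade (3) with lower triangular $\bar A^\pm$.

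(c) The cascades constructed for (a) and (b) are fully actuated if and only if $\operatorname{rk}Q=n_+$ and $(F,B)$ is controllable. This holds if and only if (2) is exactly controllable in some finite time.

**Remark 1.** Under the hypotheses of [1], part (b) gives the form of [1, Definition 1] for the PDE subsystem. Of the eleven coefficient matrices allowed there, only $F_2$, $F_5$ and $G_1$ remain. Parts (a) and (b) also cover $\operatorname{rk}Q<n_+$, a case mentioned but not treated in [1, Remark 1].

## III. Transformation into strict-feedback form

Both PDE subsystems are transformed by the same lemma, applied once forward and once backward in time. It is therefore stated in neutral notation.

### A. Volterra integral transformation

In Sections III-A and III-B, $M=\operatorname{diag}(M_1,M_2)$ is any matrix function that is symmetric, uniformly positive definite and of bounded variation. Its blocks have sizes $m$ and $p$, and $J=\operatorname{diag}(I_m,-I_p)$. The functions $a,e\in L^2$ and $\varphi$ are partitioned accordingly, and $Q,C,F,B,\Gamma$ are arbitrary constant matrices of suitable sizes.

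For $K=[K_1,K_2]$ and a matrix function $\gamma$, define

$$\mathcal V(\varphi,\xi)(z)=\varphi_1(z)-\int_0^zK(z,\zeta)M(\zeta)\varphi(\zeta)\,d\zeta-\gamma(z)\xi. \tag{4}$$

Given $\varphi\in H^1$ and $\xi,\eta\in\mathbb R^{n_0}$, set

$$
\psi=M^{-1}(J\varphi'+a\varphi+e\xi),\qquad d=\varphi_2(0)-Q\varphi_1(0)-C\xi,\qquad d_0=\eta-F\xi-B\varphi_1(0).
$$

In the application, $(\psi,\eta)$ is the time derivative of $(\varphi,\xi)$, and $d,d_0$ are the defects in the boundary condition and in the ODE.

**Lemma 1 (Volterra transformation).** There exist $K\in L^2(\mathcal T)$, $\gamma\in H^1$, $g,\kappa\in L^2$ and a skew-symmetric $b\in L^2$ such that $\mathcal V$ maps $H^1\times\mathbb R^{n_0}$ boundedly into $H^1$ and, for all $\varphi,\xi,\eta$, the function $w=\mathcal V(\varphi,\xi)$ satisfies

$$M_1\mathcal V(\psi,\eta)=w'+(a_{11}+b)w-M_1(gd+\gamma d_0), \tag{5}$$

$$w(0)=\varphi_1(0)-\Gamma\xi,\qquad w(1)=\varphi_1(1)-\int_0^1\kappa M\varphi\,d\zeta-\gamma(1)\xi. \tag{6}$$

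If $M_1=\operatorname{diag}(\mu_i)$ with $\mu_{i+1}-\mu_i\ge\delta>0$, the same holds with skew-symmetry of $b$ replaced by lower triangularity of $a_{11}+b$.

The proof occupies the rest of this subsection and the next. Until its last step, $M$, $a$ and $e$ are assumed smooth, with $M$ extended smoothly to $\mathbb R$ and constant far from $[0,1]$.

For a given $\beta\in L^2$, consider the linear kernel equations

$$\partial_zK\,M(\zeta)+M_1(z)\,\partial_\zeta K\,J=f:=M_1(z)K\,a(\zeta)-(a_{11}+\beta)(z)K\,M(\zeta), \tag{7a}$$

$$M_1(z)K_2(z,z)+K_2(z,z)M_2(z)=-a_{12}(z), \tag{7b}$$

$$K_1(z,0)=g(z)Q+\gamma(z)B,\qquad g(z):=K_2(z,0), \tag{7c}$$

$$\gamma'=-(a_{11}+\beta)\gamma+M_1\Big(\gamma F+gC+\int_0^zK(z,\zeta)e(\zeta)\,d\zeta\Big)-e_1,\qquad\gamma(0)=\Gamma. \tag{7d}$$

The map $Y\mapsto M_1Y+YM_2$ is uniformly positive definite. Hence (7b) determines $K_2(z,z)$, and $|K_2(z,z)|\le c|a(z)|$. Define

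$$b(z)=K_1(z,z)M_1(z)-M_1(z)K_1(z,z).$$

The equations are completed by one of two conditions on the diagonal.

- **(S)** $K_1(z,z)$ is symmetric. Then $b$ is skew-symmetric.
- **(T)** For ordered $\mu_i$, the entries $b_{ij}=(\mu_j-\mu_i)[K_1(z,z)]_{ij}$ with $i<j$ are prescribed. In (7), they are set to $-[a_{11}]_{ij}$.

Differentiating (4) and integrating $\int_0^zKJ\varphi'\,d\zeta$ by parts gives

$$M_1\mathcal V(\psi,\eta)=w'+(a_{11}+\beta)w+(b-\beta)\varphi_1-M_1(gd+\gamma d_0). \tag{8}$$

Indeed, (7a) cancels the integral terms in $\varphi$, and (7b) cancels the term in $\varphi_2(z)$. After $\varphi_2(0)$ and $\eta$ are expressed through $d$ and $d_0$, (7c) cancels the term in $\varphi_1(0)$ and (7d) cancels the term in $\xi$.

Thus (5) follows if $\beta=b$ can be achieved. This requirement makes the problem quadratic.

### B. Solution of the kernel equations

With $\sigma_1=1$ and $\sigma_2=-1$, the two blocks of (7a) read

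$$\partial_zK_l\,M_l(\zeta)+\sigma_lM_1(z)\,\partial_\zeta K_l=f_l,\qquad l=1,2. \tag{9}$$

Let $\rho_l(\zeta)$ be smooth positive weights, and let $W(z)$ be smooth, symmetric and commuting with $M_1(z)$. Define

$$\mathcal E_l^W(z)=\int_0^z\rho_l(\zeta)\langle W(z)K_lM_l(\zeta),K_l\rangle\,d\zeta .$$

For smooth solutions of (9), integration by parts yields

$$
\begin{aligned}
(\mathcal E_l^W)'={}&\rho_l(z)D_l^W+\sigma_l\rho_l(0)\langle WM_1(z)K_l,K_l\rangle\big|_{\zeta=0}\\
&+\int_0^z\Big(\sigma_l\rho_l'\langle WM_1(z)K_l,K_l\rangle+\rho_l\langle W'K_lM_l(\zeta)+2Wf_l,K_l\rangle\Big)d\zeta,
\end{aligned}\tag{10}
$$

where $D_l^W=\langle K_lM_l-\sigma_lM_1K_l,\,WK_l\rangle\big|_{\zeta=z}$ is the flux through the diagonal.

Under (S), the matrix $K_1(z,z)$ is symmetric and the skew-symmetric part of $M_1K_1(z,z)$ is $-b/2$. Therefore

$$D_1^I=0,\qquad D_1^{M_1}=-\tfrac12|b|^2. \tag{11}$$

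These two identities replace the separation of the velocities. Under (T), with $P_i$ the projection onto the $i$-th coordinate,

$$D_1^{P_i}=\sum_{j>i}\frac{b_{ij}^2}{\mu_j-\mu_i}-\sum_{j<i}\frac{b_{ij}^2}{\mu_i-\mu_j}. \tag{12}$$

**Lemma 2 (principal part).** Let $f_l\in L^2(\mathcal T)$. For $l=2$, prescribe $K_2(z,z)$. For $l=1$, prescribe $K_1(z,0)$ and impose (S) or (T). Let $k\in L^2$ collect the prescribed boundary data. Then (9) has a unique strong solution, and

$$\|K_l(z,\cdot)\|^2+\int_0^z\big(|K_l(s,0)|^2+|b(s)|^2\big)ds\le c\int_0^z\big(\|f_l(s,\cdot)\|^2+|k(s)|^2\big)ds, \tag{13}$$

with $b$ omitted for $l=2$. A strong solution is a limit of smooth solutions, with the data converging in $L^2$ and the quantities on the left of (13) converging uniformly in $z$.

PROOF. For smooth solutions, (13) follows from (10) with $\rho_l=1$ and Gronwall's inequality. Take $W=M_1$ for $l=1$ under (S), and $W=I$ otherwise. By density, it remains to find smooth solutions when $f_l$ and $k$ are smooth and compactly supported in the interior of their domains. Extend these data by zero. We use that a symmetric hyperbolic Cauchy problem, whose coefficients are smooth with bounded derivatives, has a smooth solution for smooth compactly supported data [17].

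For $l=2$, use the variables $r=z-\zeta$ and $\zeta$. Equation (9) becomes

$$\partial_rK_2\,M_2+M_1\partial_rK_2-M_1\partial_\zeta K_2=f_2 .$$

This is symmetric hyperbolic with time variable $r$, and the data are given at $r=0$.

For $l=1$ under (S), solve

$$M_1(z)\partial_\zeta L+\partial_zL\,M_1(\zeta)=f_1,\qquad L(z,0)=k(z),$$

on $z\in\mathbb R$, with time variable $\zeta\ge0$. The quantity $\int_{-\infty}^0\langle M_1(z)L,L\rangle\,dz$ is initially zero and nonincreasing in $\zeta$. Hence $L=0$ for $z\le0$. Put

$$K_1(z,\zeta)=L(z,\zeta)+L(\zeta,z)^T .$$

The second summand solves (9) with right-hand side $f_1(\zeta,z)^T$, which vanishes on $\mathcal T$. This summand is also zero at $\zeta=0$. So $K_1$ solves (9), has the prescribed values at $\zeta=0$, and is symmetric on the diagonal.

For $l=1$ under (T), each entry solves a scalar equation with characteristics $d\zeta/dz=\mu_i(z)/\mu_j(\zeta)$. These enter $\mathcal T$ through $\zeta=0$ and, exactly when $i<j$, also through the diagonal. Integration along them gives the solution. It is smooth because the data vanish near the origin. $\square$

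Identity (8) and the integrated form of (10) extend to strong solutions, because in the cases used they involve the diagonal trace of $K_1$ only through $b$.

The linear equations (7) can now be solved by iteration. Given an iterate $(K,\gamma)$, form $f$ and compute the new $K_2$ by Lemma 2. Integrate (7d), using the new $g$ and the old $K,\gamma$ on the right-hand side. Then compute the new $K_1$ from (7c) and Lemma 2. Let $\Delta_j(z)$ denote $\|K(z,\cdot)\|^2+|\gamma(z)|^2$ for the difference of two consecutive iterates. By (13),

$$\Delta_{j+1}(z)\le c\int_0^z(1+|\beta|^2)\Delta_j\,ds .$$

Hence the iteration converges to a unique solution. Its restriction to $[0,z]$, including $b$, depends only on $\beta|_{[0,z]}$.

The condition $\beta=b$ is first imposed with a delay $\varepsilon>0$, with $b=0$ for negative arguments:

- Under (S), let $\beta(z)=b(z-\varepsilon)$.
- Under (T), let $\beta_{ij}(z)=b_{ij}(z-\varepsilon)$ for $i>j$, $\beta_{ii}=0$, and $\beta_{ij}=-[a_{11}]_{ij}$ for $i<j$.

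By the causality just noted, this problem is solved in finitely many steps of length $\varepsilon$. Under (S), $\beta$ is skew-symmetric. Under (T), $a_{11}+\beta$ is lower triangular.

**Lemma 3 (uniform bounds).** The solution of the delayed problem satisfies

$$\sup_z\big(\|K(z,\cdot)\|+|\gamma(z)|\big)+\|g\|+\|b\|\le c .$$

The constant depends only on the constant matrices, on $\delta$ under (T), and on bounds for $\sup|M|$, $\sup|M^{-1}|$, $\int_0^1|M_1'|\,dz$, $\|a\|$ and $\|e\|$. In particular, it does not depend on $\varepsilon$.

PROOF. Put

$$\alpha(\zeta)=\int_0^\zeta|a|^2ds,\qquad\rho_1=e^{-\alpha},\qquad\rho_2=\nu e^{\alpha},\qquad\omega=1+|a|^2+|e|^2 .$$

Then $\sigma_l\rho_l'=-|a(\zeta)|^2\rho_l$. For $W\in\{I,M_1,P_i\}$, Young's inequality gives

$$2\langle WM_1(Ka)_l,K_l\rangle\le|a(\zeta)|^2\langle WM_1K_l,K_l\rangle+c|WK|^2 .$$

So the term with $\rho_l'$ in (10) absorbs the first summand of $f$, up to $c\|WK(z,\cdot)\|^2$. Also, $D_2^W\le c|a(z)|^2$ by (7b).

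*Case (S).* Let $\mathcal E=\mathcal E_1^I+\mathcal E_2^I+|\gamma|^2$. Since $\beta$ is skew-symmetric,

$$\langle\beta K_lM_l,K_l\rangle=0,\qquad\langle\beta\gamma,\gamma\rangle=0,$$

so $\beta$ does not appear in $\mathcal E'$. By (11), $D_1^I=0$. By (7c), the terms at $\zeta=0$ satisfy

$$\langle M_1(gQ+\gamma B),gQ+\gamma B\rangle-\nu\langle M_1g,g\rangle\le c|\gamma|^2-2|g|^2$$

for a sufficiently large fixed $\nu$. Together with (7d), this gives

$$\mathcal E'+|g|^2\le c\,\omega\,(1+\mathcal E),\qquad\mathcal E(0)=|\Gamma|^2 .$$

Gronwall's inequality bounds $\mathcal E$ and $\|g\|$.

Next take $l=1$ and $W=M_1$ in (10). By (11) and the bound on $\mathcal E$,

$$(\mathcal E_1^{M_1})'+\tfrac12e^{-\alpha}|b|^2\le c\big(1+|g|^2+|a|+|M_1'|+|\beta|\big).$$

Integration gives $\|b\|^2\le c(1+\|\beta\|)$. Since $\|\beta\|\le\|b\|<\infty$, this bounds $\|b\|$.

*Case (T).* Proceed by rows, with $\mathcal R_i=\mathcal E_1^{P_i}+\mathcal E_2^{P_i}+|P_i\gamma|^2$. Because $a_{11}+\beta$ is lower triangular, the $i$-th row of (7) involves only rows $j\le i$. Suppose that $\mathcal R_j$ is already bounded for $j<i$. Then the terms containing $\beta$ contribute at most $c\sum_{j<i}|\beta_{ij}|\mathcal R_i^{1/2}$ to $\mathcal R_i'$. The terms at $\zeta=0$ are treated as before. Using (12) and Young's inequality, we find $c_0>0$ such that

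$$\mathcal R_i'+|P_ig|^2+c_0\sum_{j<i}b_{ij}^2\le c\,\omega\,(1+\mathcal R_i)+\frac{c_0}{2}\sum_{j<i}\beta_{ij}^2 .$$

Since $\int_0^z\beta_{ij}^2\le\int_0^zb_{ij}^2$ for $j<i$, the last term is absorbed after integration. Gronwall's inequality bounds the $i$-th rows of $K$, $\gamma$, $g$ and $b$, and induction on $i$ completes the proof. $\square$

PROOF OF LEMMA 1. Extend $M$ by constants and $a,e$ by zero, and mollify. This gives smooth $M^k\to M$ almost everywhere and smooth $a^k\to a$, $e^k\to e$ in $L^2$. The bounds on which Lemma 3 depends hold uniformly in $k$, and the diagonal structure and the gap $\delta$ are preserved under (T).

Solve the delayed problem with $\varepsilon=1/k$. By Lemma 3 and (7d), a subsequence satisfies

$$K^k\rightharpoonup K,\qquad K^k(1,\cdot)\rightharpoonup\kappa,\qquad g^k\rightharpoonup g,\qquad b^k\rightharpoonup b$$

weakly in $L^2$, and $\gamma^k\rightharpoonup\gamma$ weakly in $H^1$. Since the delay tends to zero, also $\beta^k\rightharpoonup b$. Hence $b$ is skew-symmetric under (S), and $a_{11}+b$ is lower triangular under (T).

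Fix $\varphi,\xi,\eta$ and let $w^k=\mathcal V^k(\varphi,\xi)$. Lemma 3 bounds $w^k$ uniformly. Identity (8) with $\eta=0$ then gives

$$\|w^k\|_{H^1}\le c(\|\varphi\|_{H^1}+|\xi|).$$

Moreover, $w^k\rightharpoonup w=\mathcal V(\varphi,\xi)$ in $L^2$. Therefore $w^k\to w$ weakly in $H^1$ and uniformly, which proves the boundedness of $\mathcal V$ and (6).

Uniform convergence also gives $(a_{11}^k+\beta^k)w^k\rightharpoonup(a_{11}+b)w$. The term $(b^k-\beta^k)\varphi_1$ tends weakly to zero. All other terms in (8) converge weakly to their counterparts, since $\psi^k\to\psi$ in $L^2$ and $M^k\to M$ boundedly almost everywhere. This proves (5). $\square$

### C. Cascade of the PDE subsystems

Return to the notation of Section II. Take a classical solution of (2) and write $v(t)=x^-(0,t)$. In the ordered case, either version of Lemma 1 can be used below.

First apply Lemma 1 with $\varphi=\operatorname{col}(x^-,x^+)$, $a=MA$, $e=ME$, the matrices $Q,C,F,B$ of the plant, and $\Gamma=0$. Then $\psi=\partial_tx$. For $\eta=\dot\xi$, both defects vanish. By (5) and (6), the function $\bar x^-=\mathcal V(\varphi,\xi)$ satisfies

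$$\partial_t\bar x^-=\Lambda^-\partial_z\bar x^-+(A^{--}+\Lambda^-b)\bar x^-,\qquad\bar x^-(0,t)=v(t),$$

and $\bar x^-(1,t)=\bar u(t)$, where

$$\bar u(t)=u(t)+Rx^+(1,t)-\int_0^1\kappa Mx\,d\zeta-\gamma(1)\xi(t). \tag{14}$$

Now apply the lemma again, with time reversed. Take $\varphi=\operatorname{col}(x^+,x^-)$, and use $M$, $a=-MA$ and $e=-ME$ with their blocks reordered accordingly. Then $\psi=-\partial_t\varphi$. Choose $\eta=-\dot\xi$, and replace the matrices $(Q,C,F,B,\Gamma)$ of the lemma by

$$\big(Q^\dagger,\;-Q^\dagger C,\;BQ^\dagger C-F,\;-BQ^\dagger,\;C\big).$$

Since $Q^\dagger(x^+(0,t)-C\xi)=v-\Pi v$, the defects are $d=\Pi v$ and $d_0=-B\Pi v$. Mark the objects of this second application by a tilde. Then $\bar x^+=\tilde{\mathcal V}(\varphi,\xi)$ satisfies

$$\partial_t\bar x^+=-\Lambda^+\partial_z\bar x^++(A^{++}-\Lambda^+\tilde b)\bar x^++(\tilde g-\tilde\gamma B)\Pi v,\qquad\bar x^+(0,t)=Qv(t).$$

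These are the PDEs and boundary conditions of (3), with

$$\bar A^-=A^{--}+\Lambda^-b,\qquad\bar A^+=A^{++}-\Lambda^+\tilde b,\qquad G=\tilde g-\tilde\gamma B .$$

The matrices $\bar A^\pm$ have the structure claimed in Theorem 1(a) or (b), according to the version of the lemma. The ODE is still $\dot\xi=F\xi+Bv$. We call these equations the *intermediate system*.

The map $(x,\xi)\mapsto(\bar x,\xi)$ is bounded and invertible on $X$. Apart from a term in $\xi$, it is the identity minus a Volterra operator with square-integrable kernel. It maps classical solutions to classical solutions, and hence solutions to solutions.

Conversely, take a solution of the intermediate system with input $\bar u$. Solve (2) from the preimage of its initial state, with $u$ defined by (14). The image solves the intermediate system with the same data, so by uniqueness it is the given solution. Thus (2) is feedback equivalent to the intermediate system.

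## IV. Strict-feedback form for PDE-ODE systems

### A. Transformation of the ODE

In the intermediate system, $v$ drives the ODE and the $\bar x^+$ subsystem in parallel. As in [1], a transformation of Artstein type [18] moves the ODE to the outflow of that subsystem. Let $N\in H^1$ solve

$$N'=FNM^+-NM^+\bar A^+,\qquad N(0)=BQ^\dagger, \tag{15}$$

and introduce the invertible change of state

$$\bar\xi(t)=\xi(t)-\int_0^1N(z)M^+(z)\bar x^+(z,t)\,dz .$$

Integration by parts gives

$$\dot{\bar\xi}=F\bar\xi+N(1)\bar x^+(1,t)+(B-N(0)Q)v-\int_0^1NM^+G\,dz\;\Pi v .$$

Since $B-N(0)Q=B\Pi$, this is the first equation of (3), with

$$\bar B=N(1),\qquad\bar B_0=B-\int_0^1NM^+G\,dz .$$

The PDEs do not contain $\xi$ and are unchanged. This proves Theorem 1(a) and (b).

### B. Controllability

Theorem 1(c) follows from the next two lemmas.

**Lemma 4 (controllability of the ODE).** The pair $(F,[\bar B,\bar B_0\Pi])$ is controllable if and only if $(F,B)$ is.

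PROOF. Let $p^*$ be a left eigenvector of $F$. By (15), the row $p^*N$ solves a homogeneous linear ODE. Hence $p^*\bar B=0$ if and only if $p^*BQ^\dagger=0$. In that case $p^*N\equiv0$, and so $p^*\bar B_0\Pi=p^*B\Pi$. Because $B=BQ^\dagger Q+B\Pi$, it follows that $p^*[\bar B,\bar B_0\Pi]=0$ if and only if $p^*B=0$. The Hautus test gives the claim. $\square$

For PDEs with ordered velocities, the rank condition in the next lemma is known [13], [14]. The sufficiency proof adapts the sidewise construction of [19].

**Lemma 5 (exact controllability).** System (2) is exactly controllable in some finite time if and only if $\operatorname{rk}Q=n_+$ and $(F,B)$ is controllable.

PROOF. It suffices to consider the intermediate system. Let $m^\pm(z)$ be the largest eigenvalue of $M^\pm(z)$, and put $\tau^\pm=\int_0^1m^\pm\,dz$.

*Sufficiency.* Every $v\in L^2(\mathbb R)$ is the boundary value at $z=0$ of a solution of the $\bar x^-$ equation. Indeed, a Fourier transform in $t$ gives an ODE in $z$. Its fundamental matrix is bounded uniformly in the frequency, because $M^-$ is symmetric.

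For any solution, set

$$I(z)=\int_t^{t+\int_z^1m^-}|\bar x^-(z,s)|^2\,ds .$$

Then $I'\le-\langle M^-\bar x^-,\bar x^-\rangle(z,t)+2|M^-\bar A^-|\,I$, which implies

$$\|\bar x^-(\cdot,t)\|\le c\,\|v\|_{L^2(t,t+\tau^-)} . \tag{16}$$

Consequently, any state $\bar x^-(\cdot,t)$ can be produced by prescribing $v$ on $[t,t+\tau^-]$: use the boundary value of the free motion from that state. By time reversal, any state $\bar x^+(\cdot,t)$ can be produced by prescribing $\bar x^+(0,\cdot)$ on $[t-\tau^+,t]$, provided that $\Pi v=0$ there.

Let $T>\tau^-+\tau^+$, and choose $v$ as follows.

1. On $[0,\tau^-]$ and $[T,T+\tau^-]$, match the initial and final values of $\bar x^-$.
2. On $[T-\tau^+,T]$, take $v=Q^\dagger h$, where $h$ is the boundary value that produces the final value of $\bar x^+$. Here $Qv=h$ by the rank condition, and $\Pi v=0$.
3. On $[\tau^-,T-\tau^+]$, use the controllability of $(F,B)$ so that $\xi(T)$ takes its final value.

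The input $\bar u=\bar x^-(1,\cdot)$ achieves the transfer.

*Necessity.* Since $\dot\xi=F\xi+Bv$, the pair $(F,B)$ must be controllable. Suppose that the system is exactly controllable in time $T$ and that $p^TQ=0$ for a unit vector $p$. For small $\varepsilon$, let $\chi$ solve

$$M^+\partial_t\chi=-\partial_z\chi-(M^+\bar A^+)^T\chi,\qquad\chi(\cdot,T-\varepsilon)=0,\qquad\chi(0,t)=p$$

on $[T-\varepsilon,T]$. By finite propagation speed, $\chi(1,t)=0$. The energy balances with the weights $\exp(\pm\int_0^z|M^+\bar A^+|^2d\zeta)$ give

$$\|\chi(\cdot,t)\|^2\le c\varepsilon,\qquad\|\chi(\cdot,T)\|^2\ge\varepsilon/c .$$

As $p^TQ=0$, every solution of the intermediate system satisfies

$$\int_0^1\chi^TM^+\bar x^+\,dz\,\Big|_{t=T}=\int_{T-\varepsilon}^T\int_0^1\chi^TM^+G\,\Pi v\,dz\,dt\le c\,\varepsilon\,\|v\|_{L^2(0,T)} .$$

By the open mapping theorem, $\bar x^+(\cdot,T)=\chi(\cdot,T)$ can be reached from rest with $\|v\|_{L^2(0,T)}\le c\sqrt\varepsilon$. This gives $\varepsilon\le c\,\varepsilon^{3/2}$, which is false for small $\varepsilon$. $\square$

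## V. An obstruction to triangular cascades

The ordering in Theorem 1(b) cannot be dropped. The following example resembles the critical-time example of [20], but here the effect is caused by a crossing.

Take $n_-=3$, $n_+=1$, $n_0=0$, $\Lambda^+=1$, $Q=[0,0,1]$, $R=0$ and

$$M^-(z)=\operatorname{diag}(1+2z,\;2,\;3).$$

Let the only nonzero entries of $MA$ be

$$[M^-A^{--}]_{12}=2\pi\max(2z-1,0),\qquad[M^-A^{--}]_{21}=-2\pi\max(1-2z,0).$$

This system is exactly controllable by Lemma 5. Its first two velocities cross once, transversally, at $z=1/2$.

**Proposition 1.** This system is not feedback equivalent to any cascade whose actuated subsystem is

$$\partial_t\bar x^-=\Lambda^-\partial_z\bar x^-+F_4(z)\bar x^-(0,t)+F_5(z)\bar x^-+\int_0^zF_6(z,\zeta)\bar x^-(\zeta,t)\,d\zeta,\qquad\bar x^-(1,t)=\bar u(t), \tag{17}$$

with the same $\Lambda^-$ and with $F_4,F_5,F_6\in L^2$ lower triangular in some common numbering of the components. Here a cascade means that the remaining states, if started at rest, stay at rest while $\bar x^-=0$.

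PROOF. Feedback equivalence preserves the existence of a nonzero solution that vanishes at both $t=0$ and $t=2$. We show that the plant has such a solution and the cascade does not.

*The plant.* Set $u_3=0$, so that $x_3^-$ and $x^+$ stay at rest. The first two components have the travel times $\phi_1(z)=z+z^2$ and $\phi_2(z)=2z$ from $z$ to $0$. Both equal $2$ at $z=1$, and $\phi_2-\phi_1=z(1-z)$.

Write $y_i(t)=x_i^-(0,t+2)$. Integrate along the characteristics, first over $[1/2,1]$ and then over $[0,1/2]$, and substitute $s=z(1-z)$. For the solution starting at rest, this gives

$$y_1(t)=u_1(t)+2\pi\int_0^{1/4}u_2(t+s)\,ds,\qquad y_2(t)=u_2(t)-2\pi\int_0^{1/4}y_1(t-s)\,ds .$$

Choose $u_1(t)=\sin(2\pi t)-1$ and $u_2(t)=\cos(2\pi t)$ on $[0,1/4]$, and zero elsewhere. Then $y_1(t)=\cos(2\pi t)$ on $(-1/4,0)$, and $y_1(t)=0$ for $t>0$. For $0<t<1/4$,

$$y_2(t)=\cos(2\pi t)-2\pi\int_{t-1/4}^0\cos(2\pi s)\,ds=0,$$

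and clearly $y_2(t)=0$ for $t>1/4$. Thus $x^-(0,t)=0$ for $t>2$. Estimate (16) applies to this decoupled subsystem and gives $x^-(\cdot,2)=0$. The solution is nonzero and returns to rest at $t=2$.

*The cascade.* Suppose that a solution of (17) vanishes at $t=0$ and $t=2$. Its first component in the triangular numbering obeys a closed scalar equation with travel time at least $2$. The nonlocal terms at $z$ involve only positions $\zeta\le z$, so they do not speed up propagation towards $z=0$. Hence this component vanishes at $z=0$ for $0<t<2$.

Backward in time, the component then solves a homogeneous problem with zero data at $t=2$ and at the inflow boundary $z=0$. It therefore vanishes identically. The same argument applies to the other components in turn. So $\bar x^-=0$, and the whole solution is zero. $\square$

Equation (17) includes the $x^-$ subsystem of the target system in [6] and of the form attained in [1]. With the given velocities, neither can be reached for this plant by any feedback equivalence. Theorem 1(a) still applies.

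## VI. Concluding remarks

Under Assumption 1, the existence of a strict-feedback cascade does not depend on how the velocities are arranged. Exact controllability decides whether the constructed cascade is fully actuated. Ordering is needed only to make the couplings within each transport subsystem triangular.

The kernels are obtained as weak limits, and the new coefficients are only shown to be square integrable. Their uniqueness, their further regularity and their numerical approximation are not addressed. The proof also uses full actuation at $z=1$ and an ODE driven only by the boundary value at $z=0$. Systems with fewer inputs remain outside its scope.
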